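# Length Generalization for Sparse Attention: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Golowich, Jelassi, Brandfonbrener, Kakade and Malach (2025) asserts that local, relative, $k$-sparse attention length-generalizes on data with planted correlations, with error proportional to the realizability error $\delta$. We show that it cannot be proved at full strength, because it is false for every $k\ge2$. We then give a short, self-contained proof of a corrected theorem, using one telescoping sum, one change of measure and one symmetry argument. The original bound follows without further assumptions when $k=1$. For general $k$, under a nondegeneracy condition implicit in the original proof, it follows when $\delta=0$ or when the training length exceeds the attention window by a logarithmic factor. For long test sequences, that factor is optimal up to a constant.

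## 1 Introduction

A sequence model *length-generalizes* if training on short inputs makes it accurate on long ones. Golowich et al. (2025) study this property when the label is determined by $k$ planted tokens in an i.i.d. background, and the predictor attends to $k$-sets of positions within a window of width $w$. Their Theorem 4.3 states that training up to any length $L\ge4w$ gives error at most $\eta_L\eta_{\bar L}L\bar L^2\delta$ at length $\bar L$. Here $\eta_\ell$ measures how well the planted positions are covered.

Their proof divides the long input into blocks, applies a hybrid argument on each side of the planted set, merges the two sides with an inequality for ratios, and changes measure twice. *Is there a more direct reason why short inputs control long ones?*

There is: deleting background tokens from a test input produces a training input. The one difficulty is that a deletion creates new neighbors, which may attract a great deal of attention. This difficulty is real, and it invalidates the original statement.

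**Contributions.**

- We show that the original theorem fails for every $k\ge2$ and all permitted $w$ and $L<\bar L$ (Proposition 4.4). For $k=w=2$ and $L=8$, the test error can exceed an absolute constant while $\delta\to0$.
- We prove, under the original hypotheses, the original bound plus two additive terms (Theorem 4.5). The proof needs no hybrid argument and treats both sides of the planted set at once.
- We recover the original bound, including its constant, in several regimes (Corollary 4.6).

**Related work.** The model, and the plan of growing the input outward from the planted set, are due to Golowich et al. (2025). Izzo et al. (2025) simulate a long string by a subsequence in a different model. Appendix A details these debts. We know of no other proof or earlier correction of the theorem. Statement numbers cited from Golowich et al. refer to their February 2025 arXiv version.

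## 2 Preliminaries

Let $\mathcal V$ be a vocabulary, and let $\mathcal Y\subset\mathbb R^d$ be convex with diameter at most $1$ in a norm $\|\cdot\|$. Intervals of positions or lengths consist of integers, and $[\ell]=\{1,\dots,\ell\}$. For a string $x$ and a set $I$ of positions, $x_I$ is the corresponding subsequence, reindexed from $1$.

We fix integers $1\le k\le w$, where $w$ is the parameter $L_{\mathsf{local}}$ of the original paper. A $k$-set $S$ is *local* if $\max S-\min S\le w$. Throughout, $\bar L>L$.

## 3 Theoretical model

This section restates the model of Golowich et al. (2025).

### 3.1 Distributional assumptions: planted tokens

**Definition 3.1 (Planted correlations).** An ensemble $(\mathcal P_\ell)$ has *$k$-sparse planted correlations* if $(X,Y)\sim\mathcal P_\ell$ is generated as follows. Independently draw a $k$-set $S^\star\subseteq[\ell]$ from a distribution $\mathcal Q_\ell$ and a tuple $Z\in\mathcal V^k$ from $\mathcal Q^{\mathsf{voc}}$. Put $X_{S^\star}=Z$ and $Y=g^\star(Z)\in\mathcal Y$, and fill the other positions independently from $\mu$. Only $\mathcal Q_\ell$ depends on $\ell$.

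The risk of a predictor $h$ at length $\ell$ is $R_\ell(h)=\mathbb E_{\mathcal P_\ell}\|h(X)-Y\|$.

### 3.2 The hypothesis class

**Definition 3.2 (Sparse functional attention).** Let $\mathcal G^{\mathsf{key}}$ be a class of score functions $g_0(S,z)\in\mathbb R\cup\{-\infty\}$, and let $\mathcal G^{\mathsf{val}}$ be a class of value functions $g_1:\mathcal V^k\to\mathcal Y$. The class $\mathcal H$ contains, for each pair $(g_0,g_1)$, the predictor

$$h(x)=\frac1{D(x)}\sum_S e^{g_0(S,x_S)}g_1(x_S),\qquad D(x)=\sum_S e^{g_0(S,x_S)}.$$

The sums run over $k$-sets of positions of $x$, and we call $e^{g_0(S,x_S)}$ the *weight* of $S$. If $D(x)=0$, then $h(x)$ is the unweighted mean of the values $g_1(x_S)$.

**Assumption 3.3 (Local and relative scores).** Every $g_0\in\mathcal G^{\mathsf{key}}$ equals $-\infty$ on non-local sets and is invariant under translations of $S$.

The learner returns a minimizer $\hat h\in\mathcal H$ of $\sum_{\ell\in[L/2,L]}R_\ell(h)$.

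## 4 Theoretical results: length generalization by deleting tokens

The original theorem makes two further assumptions.

**Assumption 4.1 (Realizability).** Some $h^\star\in\mathcal H$ has $R_\ell(h^\star)\le\delta$ for all $\ell$, where $\delta\in[0,1)$.

**Assumption 4.2 (Coverage).** For all $w\le\ell'\le\ell$, all $\Delta\ge0$ and all $k$-sets $S\subseteq[\ell]$,

$$\mathcal Q_\ell(S)\le\eta_\ell\mathcal Q_{\ell'}(S-\Delta)\ \text{ if }S-\Delta\subseteq[\ell'],\qquad \mathcal Q_{\ell'}(S)\le\eta_\ell\mathcal Q_\ell(S)\ \text{ if }S\subseteq[\ell'].$$

Taking $\ell'=\ell$ shows that $\eta_\ell\ge1$.

Theorem 4.3 of Golowich et al. (2025) is the following assertion.

**Claim 4.3 (Original statement).** *Under Assumptions 3.3, 4.1 and 4.2, if $L\ge4w$ and $w\mid\bar L-L$, then*

$$R_{\bar L}(\hat h)\le\eta_L\eta_{\bar L}\,L\bar L^2\,\delta.\tag{1}$$

For a predictor $h$ given by $(g_0,g_1)$, define

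$$\beta(h)=\Pr_{\mathcal P_{\bar L}}\big[S^\star\text{ is not local, or }D(X)=0\big].$$

The original proof tacitly takes $\beta(\hat h)=0$: it divides by $D$, and its last change of measure covers only local planted sets. Even with that proviso, the claim is false.

**Proposition 4.4 (Counterexamples).** *Let $\delta\in(0,1)$. In each case below there is an instance satisfying Assumptions 3.3, 4.1 and 4.2 in which the minimizer $\hat h$ is unique and $\beta(\hat h)=0$.*

1. *For any $2\le k\le w$, $L\ge4w$ and $\bar L\ge L+w$, one can have $\eta_\ell=1$ and $R_{\bar L}(\hat h)\ge\bar L^{-4L/w}$.*
2. *For $k=w=2$, $L=8$ and any $\bar L\ge18$, one can have $\eta_\ell=2$ and $R_{\bar L}(\hat h)\ge1/700$.*

Neither lower bound depends on $\delta$. Hence (1) stays false if its right side is multiplied by any function of $k,w,L,\bar L$. Our main result corrects it additively.

**Theorem 4.5 (Corrected length generalization).** *Under Assumptions 3.3, 4.1 and 4.2, if $L\ge4w$, then*

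$$R_{\bar L}(\hat h)\le\tfrac34\,\eta_{\bar L}\,L\bar L^2\,\delta\;+\;\bar L\,\lceil\bar L/L\rceil^{-\lfloor L/(12w)\rfloor}\;+\;\beta(\hat h).$$

The proof, in Appendix B.1, uses neither the divisibility condition nor the second coverage inequality.

### 4.1 Recovering the original bound

**Corollary 4.6.** *In the setting of Theorem 4.5, inequality (1) holds if $k=1$. For general $k$, suppose that $\beta(\hat h)\le\bar L\delta$. Then:*

1. *Inequality (1) holds if $\delta>0$ and $L\ge12w\left\lceil\dfrac{\log(1/\delta)}{\log\lceil\bar L/L\rceil}\right\rceil$.*
2. *Inequality (1) holds if $\delta=0$.*
3. *If the finite scores of $\hat h$ lie in $[-B,B]$, then (1) holds with an extra factor $\Lambda=1+\binom{2w}{k}e^{2B}$.*

**On the necessity of the corrections.** Write $\delta=\bar L^{-\tau}$, and suppose that $k\ge2$ and $\bar L\ge L^2$. Item 1 gives (1) once $L\ge12w\lceil2\tau\rceil$. Proposition 4.4(1) refutes (1) whenever $4w\le L\le w\tau/5$. The required training length is therefore of order $w\tau$ for large $\tau$. In particular, $L=O(w)$ suffices when $\delta$ is a fixed inverse power of $\bar L$. Remark B.3 shows that both events counted by $\beta$ must be excluded in item 2.

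## References

- N. Golowich, S. Jelassi, D. Brandfonbrener, S. M. Kakade and E. Malach. The role of sparsity for length generalization in transformers. arXiv:2502.16792, 2025. A conference version appears in ICML 2025, PMLR 267:19809–19840.
- M. Henry, M. Rizvi-Martel and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.
- Z. Izzo, E. Nichani and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.

## A Related work

**The original argument.** We keep three ideas from Golowich et al. (2025): isolating the contribution of new tokens by comparing two training lengths, clearing softmax denominators (as in their Lemma C.2), and moving the planted set by coverage. We use none of their results.

**Other quantitative guarantees.** Izzo et al. (2025) build a short string on which a transformer behaves approximately as it does on a given long string. For two-layer models, this string is a random subsequence. We instead use many subsequences, each reproducing one increment exactly. Henry et al. (2026) study fixed-precision transformers through automata, and observe that behavior at the end of a long chain of states is invisible on short strings. Our first counterexample has a similar flavor.

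**Exchangeability.** The symmetry fact in Lemma B.2 is the standard one behind rank tests and conformal prediction.

## B Proofs for length generalization

Throughout this appendix, $n=\bar L$.

### B.1 Proof of Theorem 4.5

Put $q=\lceil n/L\rceil\ge2$ and $m=\lfloor L/(12w)\rfloor$. We show that every predictor $h$ with local and relative scores satisfies

$$R_n(h)\le\eta_n n^2\sum_{\ell\in[L/2,L]}R_\ell(h)+nq^{-m}+\beta(h).\tag{2}$$

The theorem follows, since $\sum_\ell R_\ell(\hat h)\le(L/2+1)\delta\le\frac34L\delta$.

Draw $(X,S^\star,Y)$ from $\mathcal P_n$. For a string $x$, set

$$N(x)=\sum_S e^{g_0(S,x_S)}\big(g_1(x_S)-Y\big),\qquad \mathrm{err}(x)=\|h(x)-Y\|.$$

Then $\|N(x)\|=D(x)\,\mathrm{err}(x)$, even when $D(x)=0$.

Condition on $S^\star=S$, where $S$ is local. Call $I\subseteq[n]$ *admissible* if it contains $[\min S,\max S]$ and $|I|\in[L/2,L]$. Define

$$\varepsilon(S)=\sum_{\ell\in[L/2,L]}\ \max_{I\text{ admissible},\ |I|=\ell}\mathbb E\big[\mathrm{err}(X_I)\mid S^\star=S\big].$$

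**Each increment occurs in a short string.** Fix intervals $I_L\subset I_{L+1}\subset\dots\subset I_n=[n]$ with $S\subseteq I_L$ and $|I_t|=t$. For $t>L$, let $j_t$ be the new endpoint of $I_t$, and let $H_t$ be the smallest interval containing $S$ and $j_t$. The *probes* of step $t$ are the following sets.

- If $|H_t|\le L$, the only probe consists of the $L$ positions of $I_t$ nearest to $j_t$.
- Otherwise there is one probe $J_p$ for each integer $p$ with $L/2+1\le2p\le L$. It consists of the first $p$ and the last $p$ positions of $H_t$.

In the second case $p=\lfloor L/2\rfloor$ is always allowed, every allowed $p$ is at least $w+1$, and $S$ and $j_t$ lie at opposite ends of $H_t$. So in both cases, as $J$ ranges over the probes of step $t$, the sets $J$ and $J\setminus\{j_t\}$ are admissible and have pairwise distinct sizes.

For each probe $J$ of step $t$,

$$N(X_{I_t})-N(X_{I_{t-1}})=N(X_J)-N(X_{J\setminus\{j_t\}}).$$

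Indeed, by Assumption 3.3, each side sums over the local sets containing the end position $j_t$. These sets involve only the $w+1$ tokens at that end, which $X_{I_t}$ and $X_J$ share. Removing an end token cannot increase $D$, so

$$\|N(X_{I_t})-N(X_{I_{t-1}})\|\le D(X_J)\big(\mathrm{err}(X_J)+\mathrm{err}(X_{J\setminus\{j_t\}})\big).\tag{3}$$

**Telescoping.** Call a probe *light* if $D(X_J)\le D(X)$. Suppose that $D(X)>0$ and every step has a light probe. Sum (3) over $t$, use $D(X_{I_L})\le D(X)$, and divide by $D(X)$. This gives

$$\mathrm{err}(X)\le\mathrm{err}(X_{I_L})+\sum_{t=L+1}^n\ \sum_{J\text{ probe of step }t}\big(\mathrm{err}(X_J)+\mathrm{err}(X_{J\setminus\{j_t\}})\big).\tag{4}$$

The right side includes all probes, light or not. Since the sizes within a step are distinct, its expectation given $S^\star=S$ is at most $n\,\varepsilon(S)$. By Lemma B.1 below, averaging over $S$ yields the first term of (2).

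On all other outcomes we use $\mathrm{err}(X)\le1$. If $m\ge2$, then Lemma B.2 and a union bound show that these outcomes have probability at most $nq^{-m}+\beta(h)$. If $m\le1$, the same holds because $nq^{-m}\ge1$. This proves (2). ∎

**Lemma B.1 (Change of measure).** $\displaystyle\sum_{S\text{ local}}\mathcal Q_n(S)\,\varepsilon(S)\le n\eta_n\sum_{\ell\in[L/2,L]}R_\ell(h)$.

*Proof.* Fix $\ell$, and let $r(S')$ be the risk at length $\ell$ when the tokens are planted at $S'$. For each $S$, take a maximizing set $I$ of size $\ell$, and let $\Delta$ count the positions left of $\min S$ that it omits. The string $X_I$ carries the planted tokens at $S-\Delta$ and i.i.d. background elsewhere. By coverage,

$$\mathcal Q_n(S)\,\mathbb E[\mathrm{err}(X_I)\mid S^\star=S]\le\eta_n\,\mathcal Q_\ell(S-\Delta)\,r(S-\Delta).$$

Each $S'$ arises as $S-\Delta$ for at most $n$ sets $S$, and $\sum_{S'}\mathcal Q_\ell(S')r(S')=R_\ell(h)$. Summing over $S$ and $\ell$ finishes the proof. ∎

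**Lemma B.2 (Some probe is light).** *Let $m\ge2$. Given a local $S^\star=S$, a fixed step has no light probe with probability at most $q^{-m}$.*

*Proof.* A probe that is an interval is always light, so assume $|H_t|>L$. For $0\le i\le m$, let $K_i$ consist of the first and last $\lceil L/4\rceil+iw$ positions of $H_t$. Since $L\ge24w$, we have $S\subseteq K_0$ and $|K_m|\le\frac23L+\frac32\le L$. Thus $K_1,\dots,K_m$ are probes. The *seam* $W_i=X_{K_i\setminus K_{i-1}}$ consists of the middle $2w$ tokens of $X_{K_i}$.

Every local set in $X_{K_i}$ lies in its left half, its right half or its seam. Both halves are contiguous substrings of $X$. Hence $K_i$ is light as soon as $D(W_i)\le D(X_C)$ for some interval $C\subseteq[n]\setminus K_m$.

The set $[n]\setminus K_m$ is a union of at most three intervals. Its size is an integer at least

$$(q-1)L+1-\tfrac23L-\tfrac32\ \ge\ 4(q-1)mw-\tfrac12.$$

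It therefore contains $2(q-1)m-2\ge(q-1)m$ disjoint intervals of length $2w$. Assign $q-1$ of them to each seam.

The seams and these intervals occupy disjoint background positions, so they carry i.i.d. strings of length $2w$. By symmetry, a seam has strictly the largest value of $D$ in its group of $q$ strings with probability at most $1/q$. The $m$ groups are independent, which gives the bound. ∎

### B.2 Proof of Corollary 4.6

Suppose $k=1$. Then every planted set is local and every probe is light. Replace $g_0$ by $\max(g_0,-T)$, so that $D>0$ always. The proof above gives (2) without its last two terms. As $T\to\infty$, the modified predictor converges pointwise to $h$, including on strings with $D=0$. Bounded convergence gives the same inequality for $h$, and (1) follows.

For item 1, the hypothesis gives $q^{-m}\le\delta$. The two additive terms then total at most $2n\delta\le\frac14Ln^2\delta$.

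For item 2, Lemma B.1 gives $\varepsilon(S^\star)=0$ almost surely. So $N(X_{I_L})$ and the right side of (3) vanish almost surely, for every probe. Thus $N(X)=0$, while $D(X)>0$.

For item 3, $D(X)>0$ implies $D(X)\ge e^{-B}$. Only sets within the middle $2w$ tokens of a probe can cross its cut with positive weight. Hence every probe satisfies

$$D(X_J)\le D(X)+\binom{2w}{k}e^B\le\Lambda D(X).$$

So (4) holds with an extra factor $\Lambda$ whenever $S^\star$ is local and $D(X)>0$. This gives $R_n(\hat h)\le\frac34\Lambda\eta_nLn^2\delta+n\delta$, which suffices. ∎

### B.3 On necessity of the corrections

*Proof of Proposition 4.4.* In both parts, $\mathcal Y=[0,1]$ and the label is always $0$. There is one score function, which we specify through its weights. There are two value functions: a function $g_1$ defined below, and the constant $\delta$.

The constant gives a predictor with risk exactly $\delta$ at every length, so Assumption 4.1 holds. We will show that the predictor using $g_1$ has risk at most $\delta/2$ at all training lengths, which makes it the unique minimizer. For a $k$-set, write $u$ and $v$ for its first and last tokens.

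**Part 1: a staircase too long to fit.** Let $M=\lceil(L-k)/w\rceil$, so that

$$L<k+1+Mw\le L+w\le n.$$

Take $\mathcal V=\{-1,0,\dots,M\}$, with $\mu(0)=1-1/n$ and $\mu(a)=1/(Mn)$ for $a\in[M]$. Always plant $(-1,\dots,-1)$ at $S^\star=[k]$. Coverage holds with $\eta_\ell=1$.

Call a local set $S$ *active* if $\max S-\min S=w$ or $u=-1$. An active set with $v\ge u+2$ is a *jump*. Give weight $1$ to jumps, weight $\theta=2^{-L-1}\delta$ to the other active sets, and weight $0$ to all remaining sets. Let

$$g_1=\mathbf 1\{(u,v)=(M-1,M)\}.$$

Assumption 3.3 holds, and $\beta=0$ because $S^\star$ is active.

Consider a sample $x$ with no jump. Each position $i\in[k+1,k+w]$ ends an active set starting at $\max(1,i-w)\le k$, so $x_i\le0$. For larger $i$ we have $x_i\le x_{i-w}+1$. Hence the token $M$ cannot occur before position $k+1+Mw>L$.

A training string therefore either omits $M$ or contains a jump. In the first case the output is $0$. In the second, $D\ge1$ and every set of value $1$ has weight at most $\theta$, so the output is at most $2^L\theta=\delta/2$.

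At length $n$, consider the string with token $a$ at position $k+1+aw$ for each $a\in[M]$, and $0$ at all other background positions. Its probability is at least $(Mn)^{-M}/e\ge n^{-2M-1}$. It has no jump, so all active sets have equal weight. Any pair of endpoints belongs to at most $\binom{w-1}{k-2}$ active sets, with equality for the pair carrying $(M-1,M)$. The output is thus at least $n^{-2}$, and

$$R_n(\hat h)\ge n^{-2M-3}\ge n^{-4L/w}.$$

**Part 2: constant error.** Take $\mathcal V=\{0,1,\mathsf p,\mathsf s\}$, with $\mu(\mathsf s)=1/n$ and $\mu(0)=\mu(1)=(1-1/n)/2$. Plant $(\mathsf p,\mathsf p)$ uniformly at $\{1,2\}$ or $\{1,3\}$, using only the first when $\ell=2$. Coverage holds with $\eta_\ell=2$.

Let $g_1=\mathbf 1\{u=\mathsf s\}$ and $T=12/\delta$. A local pair has weight

- $T$, if $(u,v)$ is $(\mathsf p,0)$, $(\mathsf p,\mathsf s)$ or $(1,\mathsf s)$, or if it is $(\mathsf p,\mathsf p)$ at distance $1$;
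- $1$, if its distance is $2$ and either $(u,v)=(\mathsf p,\mathsf p)$ or $u=\mathsf s$.

All other pairs have weight $0$. Assumption 3.3 holds, and $\beta=0$ because the planted pair has positive weight.

At lengths up to $8$, a nonzero output requires an $\mathsf s$ at some position $c\le6$. This forces a pair of weight $T$. That is immediate if $S^\star=\{1,2\}$ or $c\le5$. If $S^\star=\{1,3\}$ and $c=6$, use the pair $\{5,6\}$ when $X_5=1$, and the pair $\{3,5\}$ otherwise. The output is therefore at most $6/T=\delta/2$.

At length $n$, consider the event that:

- $S^\star=\{1,3\}$ and $X_2=X_4=X_5=1$;
- there is exactly one $\mathsf s$, at a position $c\in[8,n-2]$, and $X_{c-2}=X_{c-1}=0$.

On this event exactly two pairs have positive weight, namely $\{1,3\}$ and $\{c,c+2\}$, and the output is $1/2$. The event has probability

$$\frac12\cdot\frac{n-9}{n}\Big(1-\frac1n\Big)^{n-3}2^{-5}\ \ge\ \frac1{128e}.$$

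Hence $R_n(\hat h)\ge1/(256e)>1/700$. ∎

**Remark B.3 (The events counted by $\beta$).** Either event alone allows a minimizer to have positive test risk when $\delta=0$. In both examples below, the constant value function is $0$.

For the event $D(X)=0$, set $\theta=0$ in Part 1. The predictor using $g_1$ has zero training risk. On the staircase string it returns the unweighted mean, which is positive.

For non-local planted sets, take $k=w=2$, an all-zero background, planted tokens $(1,1)$ and label $0$. Plant at $\{1,2\}$ for $\ell\le L$, and uniformly at $\{1,2\}$ or $\{1,L+1\}$ for $\ell>L$, so that $\eta_\ell=2$. Give weight $1$ to adjacent pairs and $0$ to all others. The value function $\mathbf 1\{(u,v)=(0,1)\}$ has zero training risk and positive test risk.

**Remark B.4 (The gap in the original proof).** Lemma C.1 of Golowich et al. (2025) concerns independent variables $Z_0,Z_1,\dots$, identically distributed from $Z_1$ on. For $i\ge1$, the pair $(A_i,B_i)$ is a fixed function of $(Z_{i-1},Z_i)$. Write $F_i=\sum_{j\le i}A_j\big/\sum_{j\le i}B_j$. The lemma asserts that if $\mathbb E\|F_0-F_1\|$ and $\mathbb E\|F_1-F_2\|$ are at most $\epsilon$, then $\mathbb E\|F_0-F_i\|\le3i\epsilon$.

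Its proof treats terms $1$ and $i$ as though they had the joint law of terms $1$ and $2$. However, only adjacent terms share a variable, and the lemma is false.

To see this, take $Z_0=A_0=0$ and $B_0=1$. For $i\ge1$, let $Z_i$ be uniform on $\{0,1,2,3\}$ and let $A_i=\mathbf 1\{(Z_{i-1},Z_i)=(2,3)\}$. Let $B_i=T$ if $Z_i\ge Z_{i-1}+2$, and $B_i=1$ otherwise. Then $F_0=F_1=0$ and $F_2\le1/T$ always. Yet $F_3=1/4$ on the event $(Z_1,Z_2,Z_3)=(1,2,3)$, which has probability $1/64$ for every $T$.
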